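# The Least Possible Ramp in the Dynamics of Random Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

**Under a $d\times d$ Hamiltonian with Haar-random eigenvectors, a subsystem remembers its initial state to an extent set by the spectral form factor $\chi(t)=|\mathrm{Tr}\,e^{iHt}|^2$. For the GUE this memory dips and then returns along a ramp. We determine, as $d\to\infty$, how far any distribution of energies can suppress the return. Observation starts at $t=1$ and the energy scale is free. The least achievable value of $\sup_{t\ge1}\langle\chi(t)\rangle/t$ is $(\frac13+o(1))\log\log d$, and that of $\int_1^\infty\langle\chi(t)\rangle t^{-2}dt$ is $(\frac\pi6+o(1))\log d$. We also find the sharp constant for this integral on every window $[d^\alpha,d^\beta]$ with $0\le\alpha<\beta\le1$, provided the time average of $\langle\chi\rangle$ on $[1,d^\alpha]$ is at most $d^{\alpha+o(1)}$. For $\beta<1$ the constant is given by a cycloid. Discreteness of the spectrum alone thus forces memory to return long before the plateau.**

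**Contents.** 1 Introduction · 2 Setup · 3 Lower Bounds · 4 Upper Bounds · 5 Final Results and Discussion · A Level Sets of Band-Limited Functions · B Construction of the Densities

## 1 Introduction

Random Hamiltonians give a solvable picture of how a subsystem forgets its initial state. Chernowitz and Gritsev [1] computed the average reduced density matrix and purity for the GUE at finite dimension $d$. The average over eigenvectors had been found earlier by Vinayak and Žnidarič [2]. In [1] the subsystem becomes almost completely mixed, after which part of the initial state comes back. This return is the ramp of the spectral form factor $\chi$ [3]. The same paper treats Poissonian levels and suggests studying other distributions of energy.

Here we optimize over all such distributions. One might expect a rigid spectrum with a very smooth density to have no ramp. We show that the ramp cannot be removed, and we find its least size with sharp constants. In particular, no ensemble keeps $\langle\chi(t)\rangle$ below a fixed multiple of $t$ on $[1,d]$ as $d$ grows. The slope must diverge, and its least possible growth is $\frac13\log\log d$.

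The general lower bounds that we know of do not reach this regime.

- Positivity gives $\int_{-T}^T(1-|t|/T)\chi(t)\,dt\ge dT$, as in the theory of power sums [4]. This forces the plateau, but for $T\ll d$ the initial peak can supply the whole integral.
- The rank bound used by Chen and Wong [5] to study the suppression of revivals is likewise empty for $T\ll d$. They optimize over the populations of the levels, whereas all levels have equal weight in a trace.
- The speed limits of [6–8] constrain the decay of $\chi$. They also apply to continuous spectra, so they cannot force it to rise.

Two other results are close in spirit. Das, Garg, Krishnan and Kundu [9] observed that the deterministic spectrum $E_n=\log n$ has a linear ramp. Hilberdink [10] proved mean-square lower bounds for Beurling zeta functions, which correspond to infinite spectra with a prescribed asymptotic counting function. We prescribe no density of states, and our constants come from optimizing over it.

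The method starts from a familiar idea in the theory of spectral rigidity [11, 12]. The integral of $\chi/t^2$ measures the distance between the level staircase and a smooth function, and rounding to integers costs $1/12$ per unit of energy. In our problem the smooth function is band-limited. It therefore needs a long stretch of energy to climb from $0$ to $d$, and potential theory tells us how long.

Section 2 fixes the notation. Section 3 proves the lower bounds, and section 4 constructs spectra that attain them. Section 5 collects the theorems and their consequences for the subsystem. The function theory is in the appendices.

## 2 Setup

### 2.1 Bipartite Systems and Ensembles

Let $d=d_Ad_B$ and $H=V\,\mathrm{diag}(E_1,\dots,E_d)V^\dagger$, where $V$ is Haar distributed and independent of the energies. An *ensemble* is any probability distribution of $E_1\le\dots\le E_d$. Fixed spectra and degeneracies are allowed. Single brackets average over the energies, and double brackets average over $V$ as well. Put

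$$\iota(t)=\sum_je^{iE_jt},\qquad \chi(t)=|\iota(t)|^2,\qquad \xi(t)=|\iota(t)^2+\iota(2t)|^2-4\chi(t).$$

For an initial product state $|1_A\rangle\otimes|1_B\rangle$, the reduced state and its purity satisfy [1, 2]

$$\langle\langle\rho_A(t)\rangle\rangle-\frac{\mathbb 1}{d_A}=\frac{\langle\chi(t)\rangle-1}{d^2-1}\Big(|1_A\rangle\langle1_A|-\frac{\mathbb 1}{d_A}\Big),\tag{1}$$

$$\langle\langle\gamma(t)\rangle\rangle-\frac{d_A+d_B}{d+1}=\frac{(d_A-1)(d_B-1)}{d+1}\cdot\frac{\langle\xi(t)\rangle}{d^2(d-1)(d+3)}.\tag{2}$$

We choose the unit of time so that observation starts at $t=1$, and we do not restrict the energy scale. Write

$$L=\log d,\qquad R(S,T)=\int_S^T\frac{\chi(t)}{t^2}\,dt .$$

Thus $R$ is the slope $\chi/t$ integrated over $\log t$. For $0\le\alpha<1$, call a sequence of ensembles with $d\to\infty$ **$\alpha$-relaxed** if

$$\int_1^{d^\alpha}\langle\chi(t)\rangle\,dt\le d^{2\alpha+o(1)}.\tag{3}$$

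Every sequence is $0$-relaxed. A sequence that violates (3) already exceeds a linear ramp by a power of $d$, for infinitely many $d$.

The optimal constants will be

$$\Phi(\alpha,\beta)=\frac{1-\alpha}{6}\times\begin{cases}1-\cos\theta,&\alpha<\beta<1,\\ \pi,&1\le\beta\le\infty,\end{cases}\tag{4}$$

where $\theta\in(0,\pi)$ solves $\theta+\sin\theta=\pi(\beta-\alpha)/(1-\alpha)$.

Throughout, $d$ is large and all other parameters are fixed. Constants $C$ may depend on the fixed parameters. We write $\hat f(t)=\int f(x)e^{ixt}dx$ and $\operatorname{sinc}x=(\sin x)/x$, and $|X|$ is the Lebesgue measure of a set $X$.

### 2.2 The Staircase and its Smooth Part

Let $N(x)=\#\{j:E_j\le x\}$. Removing its frequencies above $S\ge1$ gives

$$G_S(x)=\sum_j\int_{-\infty}^{x-E_j}\frac{\sin Sy}{\pi y}\,dy,\qquad G_S'(x)=\frac1{2\pi}\int_{-S}^S\iota(t)e^{-ixt}dt .$$

The function $G_S$ tends to $0$ at $-\infty$ and to $d$ at $+\infty$. Plancherel's theorem gives

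$$\pi\int(N-G_S)^2=R(S,\infty),\qquad \pi\int(G_S'-G_1')^2=\int_1^S\chi .\tag{5}$$

Let $\mathcal B_d$ consist of the nonzero entire functions $g$ of exponential type at most $1$ that are real on $\mathbb R$, tend to $0$ at $\pm\infty$, and have $M:=\max_{\mathbb R}|g|\le d$. This class contains $G_1'$. Its members satisfy $|g(x+iy)|\le Me^{|y|}$ and Bernstein's inequality $|g^{(k)}(x)|\le M$ [13]. For $\lambda>0$, the set

$$\Omega_\lambda=\{x\in\mathbb R:|g(x)|>\lambda\}$$

is a finite union of bounded intervals.

Finally, let $q(y)=\operatorname{dist}(y,\mathbb Z)^2$. Its mean is $1/12$, so $q-\frac1{12}=Q'$ for a bounded periodic function $Q$. Since $N$ is integer-valued, $(N-G_S)^2\ge q(G_S)$.

## 3 Lower Bounds: The Cost of Rounding

### 3.1 Preliminary Estimates

The first lemma says that rounding costs $1/12$ wherever the smooth density is large.

**Lemma 1.** *Let $g\in\mathcal B_d$ and $\lambda\ge L^4$. Let $G$ be a real $C^1$ function, and let $X$ be a half-line or $\mathbb R$. Then*

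$$\int_Xq(G)\ge\frac{1-C/L}{12}\,|X\cap\Omega_\lambda|-\frac L{\lambda^2}\int_X(G'-g)^2 .$$

The second says that this region cannot be short. Define the cycloid

$$v_a(x)=\int_0^{\min(x,2a)}\sqrt{2a/s-1}\;ds,\qquad v_a\big(a(1-\cos\theta)\big)=a(\theta+\sin\theta)\quad(0\le\theta\le\pi).$$

**Lemma 2.** *Let $g\in\mathcal B_d$ and $0<\lambda<M$.*

*(a) $|\Omega_\lambda|\ge2\log(M/\lambda)$.*

*(b) If $M\le\lambda e^{\pi a}$ and $x_0\in\Omega_\lambda$, then $\log(|g(x_0)|/\lambda)\le v_a\big(|\Omega_\lambda\cap(-\infty,x_0)|\big)$.*

*(c) $\displaystyle\int_0^M\frac{ds}{s\,|\Omega_s|}\le\frac\pi4$.*

Both lemmas are proved in appendix A. Part (a) is a Remez inequality (compare [14]), and part (c) is a rearranged form of the classical logarithmic integral bound [15].

We also need to know that $g$ is large somewhere. Suppose that $G$ increases by an integer $K$ between the ends of $X$. Put $J=\int_Xq(G)$, and suppose that $\int_X(G'-g)^2\le D$. Since $q^2\le q$, the Cauchy–Schwarz inequality gives

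$$\frac K{12}=\int_Xq(G)\,G'\le J\sup_X|g|+\sqrt{JD}.\tag{6}$$

Times beyond $d$ are controlled by a standard positivity argument [4].

**Lemma 3.** *For $0<T\le d$, we have $R(d,\infty)\le\dfrac8{dT}\displaystyle\int_0^T\chi$.*

*Proof.* The quantity

$$\int\Big(1-\frac{|t-s|}T\Big)_+\chi(t)\,dt=T\sum_{j,k}e^{i(E_j-E_k)s}\operatorname{sinc}^2\frac{T(E_j-E_k)}2$$

is largest at $s=0$. So the integral of $\chi$ over any interval of length $T$ is at most $4\int_0^T\chi$. Now use $\sum_{k\ge0}(d+kT)^{-2}\le2/(dT)$. ∎

### 3.2 The Integrated Ramp

**Proposition 1.** *Let $0\le\alpha<1$ and $\alpha<\beta\le\infty$. Every $\alpha$-relaxed sequence satisfies $\langle R(d^\alpha,d^\beta)\rangle\ge(\Phi(\alpha,\beta)-o(1))L$.*

*Proof.* It suffices to treat $\beta\le1$. Put

$$S=d^\alpha,\qquad T=d^\beta,\qquad D=L\int_1^S\langle\chi\rangle,\qquad\lambda=L^4(S+\sqrt D)=d^{\alpha+o(1)}.$$

By Markov's inequality, $\int_1^S\chi\le D$ with probability at least $1-1/L$. We prove the bound uniformly for single spectra with this property. Since $\Phi<1$, we may also assume $R(S,T)\le L$. Note that $LD/\lambda^2\to0$.

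*The case $\beta=1$.* For $T'=d/\sqrt L$ we have $\int_0^{T'}\chi\le d^2+D+T'^2L\le3d^2$. Lemma 3 gives $R(d,\infty)\le24\sqrt L$. Take $G=G_S$, $g=G_1'$ and $X=\mathbb R$. By (5),

$$\pi J\le R(S,d)+24\sqrt L .$$

Inequality (6) with $K=d$ then gives $M\ge d^{1-o(1)}$. Lemmas 1 and 2(a) yield $12J\ge(2(1-\alpha)-o(1))L$, which is the claim.

*The case $\beta<1$.* We first blur the staircase so that times beyond $T$ do not matter. Let $\phi$ be the density of a sum of $m=\lceil L\rceil$ independent uniform variables on $[-e/T,e/T]$. It is supported in $[-r,r]$ with $r=em/T$, and $|\hat\phi(t)|\le1/d$ for $|t|\ge T$. Put

$$\tilde N=N*\phi,\qquad G=G_S*\phi,\qquad g=G_1'*\phi\in\mathcal B_d .$$

As in (5),

$$\pi\int(\tilde N-G)^2\le R(S,T)+1,\qquad\int(G'-g)^2\le D.\tag{7}$$

Let $K=\lfloor T/L\rfloor$. Let $x_1$ be the first point where $G=K$, and put $X=(-\infty,x_1]$. The function $\min(\tilde N,K)$ is an integer except within distance $r$ of $E_1,\dots,E_K$. That exceptional set has measure at most $2rK=O(1)$. On $X$ we have $G\le K$, so $|\min(\tilde N,K)-G|\le|\tilde N-G|$ there. Hence

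$$J=\int_Xq(G)\le\int_X(\tilde N-G)^2+O(1).\tag{8}$$

In particular $J\le L$. By (6), some $x_0\in X$ has $|g(x_0)|\ge d^{\beta-o(1)}$. Lemma 2(b) with $\pi a=\log(d/\lambda)$ gives

$$|X\cap\Omega_\lambda|\ge\frac{(1-\alpha)L}{\pi}\,(1-\cos\theta-o(1)),$$

with $\theta$ as in (4). Lemma 1 now gives $\pi J\ge(\frac12\Phi-o(1))L$.

By reflection, the same argument applies on $[x_2,\infty)$, where $x_2>x_1$ is the last point with $G=d-K$. Adding the two contributions and using (7) and (8) completes the proof. ∎

### 3.3 The Slope of the Ramp

**Proposition 2.** *Let $0\le\alpha<1$. Every $\alpha$-relaxed sequence satisfies*

$$\sup_{d^\alpha\le t\le d}\frac{\langle\chi(t)\rangle}t\ge\Big(\frac13-o(1)\Big)\log L .$$

*Proof.* Let $\kappa$ be the larger of $1$ and the supremum. We may assume $\kappa\le\log L$. Put $S_1=d^{(1+\alpha)/2}$ and $g=G_1'$. For $S_1\le S\le d$, condition (3) and Lemma 3 with $T=d$ give

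$$\int_1^S\langle\chi\rangle\le\kappa S^2,\qquad\langle R(S,\infty)\rangle\le\kappa\Big(\log\frac dS+16\Big).\tag{9}$$

Let $\mathcal G$ be the event that $R(S_1,\infty)\le L^2$ and $\int_1^{S_1}\chi\le L^2S_1^2$. By (9), it has probability $1-o(1)$. On $\mathcal G$, inequality (6) with $G=G_{S_1}$ gives $M\ge d/L^3$.

For $L^4S_1\le\lambda<d/L^3$, apply Lemma 1 with $G=G_S$ and $S=\lambda/L^4$. Averaging over the ensemble and using (5) and (9), we get

$$\langle|\Omega_\lambda|\rangle\le(1+o(1))\frac{12\kappa}\pi\Big(\log\frac d\lambda+5\log L\Big),$$

uniformly in $\lambda$. The Cauchy–Schwarz inequality gives $\langle1_{\mathcal G}/|\Omega_\lambda|\rangle\ge\Pr(\mathcal G)^2/\langle|\Omega_\lambda|\rangle$. Now average Lemma 2(c) and substitute $\delta=\log(d/\lambda)$:

$$\frac\pi4\ge(1-o(1))\frac\pi{12\kappa}\int_{3\log L}^{\frac{1-\alpha}2L-4\log L}\frac{d\delta}{\delta+5\log L}=(1-o(1))\frac{\pi\log L}{12\kappa}.$$

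This is the claim. ∎

## 4 Upper Bounds: Spectra from Band-Limited Densities

Both constructions start from a positive density $g$ with

$$\int g=d,\qquad\hat g(t)=0\quad\text{for }|t|\ge1+\varepsilon,\tag{10}$$

where $\varepsilon>0$ is small and fixed. The levels are placed at quantiles of $G(x)=\int_{-\infty}^xg$.

### 4.1 Semicircle and Cycloid Profiles

For $0\le b<c$, define

$$u(x)=\int_{\max(|x|,b)}^c\sqrt{\frac{s^2-b^2}{c^2-s^2}}\;ds\quad(|x|\le c),\qquad u(x)=0\quad(|x|>c).$$

This will be the shape of the logarithm of the density. The next lemma is proved in appendix B.1.

**Lemma 4.** *There is a smooth $g>0$ satisfying (10) with the following properties. Uniformly on $|x|\le cL$,*

$$g(x)=d^{\,u(x/L)+1-u(0)+o(1)},\qquad|g'(x)|\le CL\,g(x).$$

*Uniformly on $|x|>cL$, we have $g(x)\le d^{\,1-u(0)+o(1)}(1+|x|)^{-2}$.*

**Proposition 3.** *Let $0\le\alpha<1$ and $\alpha<\beta\le\infty$, and put $S=d^\alpha$, $T=d^\beta$. There are deterministic spectra with*

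$$\int_1^T\frac{\chi(t)}{\max(t,S)^2}\,dt\le(\Phi(\alpha,\beta)+o(1))L.\tag{11}$$

*Proof.* Take $b,c$ with $u(0)=1-\alpha+\varepsilon$, and set $E_j=G^{-1}(j-\frac12)$. Then $N$ is the nearest integer to $G$. The difference $h=N-G$ satisfies

$$h^2=q(G),\qquad hg=-\tfrac12\big(q(G)\big)'\ \text{ a.e.},\qquad|\hat h(t)|^2=\frac{\chi(t)}{t^2}\quad(t\ge1+\varepsilon).$$

We estimate $h$ in the seminorm

$$\|f\|_*^2=\int_0^{2T}\min(1,t^2/S^2)\,|\hat f(t)|^2dt\le\pi\int f^2,$$

splitting the energy axis into three parts.

*Outer part.* Let $f$ be the restriction of $h$ to $|x|>cL$. The mass of $g$ there is at most $S$, so $f$ has total variation $O(S)$. Since $|f|\le\frac12$, we get $\int(f(x+s)-f(x))^2dx\le CSs$ for $s>0$. Averaging over $0<s<1/S$ and applying Plancherel's theorem gives $\|f\|_*=O(1)$.

*Inner part.* If $\beta\ge1$, this part is empty. Otherwise take $\varepsilon<1-\beta$ and consider the interval where $u(x/L)\ge\beta-\alpha+2\varepsilon$. On it, $g\ge Td^{\varepsilon/2}$. Shorten it by $o(1)$ to an interval $I$ with $G$ an integer at both ends. Then

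$$h1_I=-\Big(\frac{q(G)1_I}{2g}\Big)'-\frac{q(G)\,g'\,1_I}{2g^2},$$

with no boundary terms. Hence $\|h1_I\|_*\le C\sqrt L\,(T+L)/(Td^{\varepsilon/2})=o(1)$.

*Remaining part.* Where $u(x/L)\ge2\varepsilon$, we have $g\ge d^{\varepsilon/2}$. On any interval there, integration by parts gives

$$\int\Big(q(G)-\frac1{12}\Big)=\int\frac{(Q(G))'}g=O(L^2d^{-\varepsilon/2}).$$

Elsewhere we use $q\le\frac14$. With $\mu(s)=|\{0<u<s\}|$, the three estimates combine to give

$$\|h\|_*^2\le\pi L\Big(\frac{\mu(\beta-\alpha+2\varepsilon)}{12}+\frac{\mu(2\varepsilon)}4+o(1)\Big).\tag{12}$$

Multiply all energies by $1+\varepsilon$. For the new spectrum, the left side of (11) is at most $(1+\varepsilon)\|h\|_*^2$.

It remains to choose the profile as $\varepsilon\to0$. If $\beta\ge1$, take $b=0$. Then $u(x)=\sqrt{c^2-x^2}$, and the first $\mu$ in (12) equals $2c\to2(1-\alpha)$.

If $\beta<1$, take $b=1/\varepsilon$. For bounded $c-b$, the integrand defining $u$ is $(1+O(\varepsilon))\sqrt{(s-b)/(c-s)}$. So the condition on $u(0)$ can be met with $c-b\to2a$, where $a=(1-\alpha)/\pi$. Then $u(c-x)\to v_a(x)$ for $x\ge0$, and the first $\mu$ tends to $2a(1-\cos\theta)$.

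In both cases $\mu(2\varepsilon)\to0$, and the constant in (12) tends to $\Phi(\alpha,\beta)$. Let $\varepsilon\to0$ sufficiently slowly with $d$. ∎

### 4.2 The Exponential Profile

A constant slope calls for an exponential density, as the example $E_n=\log n$ of [9] suggests. Appendix B.2 constructs a band-limited approximation to a two-sided exponential.

**Lemma 5.** *There are a width $w=\frac{2+o(1)}{\pi(1-\varepsilon)}\log L$ and a smooth $g>0$ satisfying (10) and $|g'|\le g/w$, such that*

$$g(x)=(1+o(1))\frac d{2w}e^{-|x|/w}$$

*uniformly on $I=[-wL,wL]$, and the mass of $g$ outside $I$ is at most $2$.*

**Proposition 4.** *There are ensembles with $\sup_{t\ge1}\langle\chi(t)\rangle/t\le(\frac13+o(1))\log L$.*

*Proof.* Set $E_j=G^{-1}(j-\vartheta)$ with a single uniform $\vartheta\in(0,1)$. At most four levels lie outside $I$. Let $\iota_I(t)$ be the sum of $e^{iE_jt}$ over the others. Substituting $G(x)=j-\vartheta$ shows that its Fourier coefficients in $\vartheta$ are

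$$c_n(t)=\int_Ig(x)\,e^{itx-2\pi inG(x)}dx,\qquad\text{so that}\qquad\langle|\iota_I(t)|^2\rangle=\sum_{n\in\mathbb Z}|c_n(t)|^2 .$$

Fix $\tau\ge1+\varepsilon$ and let $t\in[\tau,\tau e^\varepsilon]$. All estimates below are uniform in $\tau$. By (10), $|c_0(t)|\le2$.

For $n\ne0$ put $r_n(x)=2\pi ng(x)/\tau$. The phase is stationary where $r_n=t/\tau$. Choose a smooth $0\le\eta\le1$ that equals $1$ near $[1,e^\varepsilon]$ and is supported in $[e^{-\varepsilon^2},e^{\varepsilon+\varepsilon^2}]$. Write $c_n=c_n^{(1)}+c_n^{(2)}$ by inserting $\eta(r_n)$ and $1-\eta(r_n)$ into the integral.

The nonstationary term is

$$c_n^{(2)}=\frac1{2\pi in}\int_If(r_n)\,\big(e^{itx-2\pi inG}\big)'dx,\qquad f(r)=\frac{r(1-\eta(r))}{t/\tau-r}.$$

Here $|f|\le C$, $|rf'(r)|\le C\min(|r|,1/|r|)$ and $|r_n'|\le|r_n|/w$. Integration by parts gives

$$|c_n^{(2)}|\le\frac C{|n|}\Big(1+\frac1w\int_I\min(|r_n|,1/|r_n|)\,dx\Big)\le\frac{C}{|n|}.$$

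The last step holds because, on $I$, $|r_n|$ is within a factor $2$ of a multiple of $e^{-|x|/w}$.

The stationary term vanishes for $n<0$. For $n\ge1$, the part of $I$ where $\eta(r_n)\ne0$ has measure at most $2w(\varepsilon+2\varepsilon^2+o(1))$. On that part, $g\le\tau e^{2\varepsilon}/(2\pi n)$. By Plancherel's theorem,

$$\sum_{n\ge1}\int|c_n^{(1)}(t)|^2dt\le(1+O(\varepsilon))\sum_{n\ge1}2\pi\Big(\frac\tau{2\pi n}\Big)^22w\varepsilon=(1+O(\varepsilon))\frac\pi6\,w\varepsilon\tau^2,$$

with an absolute implied constant.

The outer levels, $c_0$ and the $c_n^{(2)}$ together contribute at most $C\sqrt\tau$ to $\big(\int_\tau^{\tau e^\varepsilon}\langle\chi\rangle\big)^{1/2}$. This is negligible because $w\to\infty$. So the average of $\langle\chi\rangle$ over $[\tau,\tau e^\varepsilon]$ is at most $(1+O(\varepsilon))\frac\pi6w\tau$.

Finally, multiply all energies by one independent uniform variable on $[1+\varepsilon,(1+\varepsilon)e^\varepsilon]$. The new $\langle\chi(t)\rangle$ is the above average with $\tau=(1+\varepsilon)t$. Since $\frac\pi6w=(\frac13+O(\varepsilon))\log L$, letting $\varepsilon\to0$ slowly proves the claim. ∎

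## 5 Final Results and Discussion

### 5.1 The Minimal Ramp

The spectra of Proposition 3 are $\alpha$-relaxed by (11). Together with Proposition 1, this gives the first result.

**Theorem 1.** *Fix $0\le\alpha<1$ and $\alpha<\beta\le\infty$. Every $\alpha$-relaxed sequence of ensembles satisfies*

$$\int_{d^\alpha}^{d^\beta}\frac{\langle\chi(t)\rangle}{t^2}\,dt\ge(\Phi(\alpha,\beta)-o(1))\log d,$$

*with $\Phi$ given by (4). An $\alpha$-relaxed sequence of deterministic spectra attains this constant. In particular, taking the infimum over all ensembles,*

$$\inf\int_1^\infty\frac{\langle\chi(t)\rangle}{t^2}\,dt=\Big(\frac\pi6+o(1)\Big)\log d .$$

The constant jumps at $\beta=1$, from $(1-\alpha)/3$ to $(1-\alpha)\pi/6$. A density with a wide flat top can have steeper edges, and this lowers the early ramp. The rounding cost of the flat top appears only at times $d^{1-o(1)}$.

Propositions 2 and 4 give the second result.

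**Theorem 2.** *Taking the infimum over all ensembles of dimension $d$,*

$$\inf\ \sup_{t\ge1}\frac{\langle\chi(t)\rangle}t=\Big(\frac13+o(1)\Big)\log\log d .$$

*For an $\alpha$-relaxed sequence with $0\le\alpha<1$, the lower bound holds with the supremum restricted to $d^\alpha\le t\le d$.*

### 5.2 Reduced Density Matrix and Purity

The following consequence needs no relaxation hypothesis.

**Corollary.** *Fix $0<\beta\le1$ and let $d_A,d_B\ge2$. Every sequence of ensembles satisfies*

$$\max_{1\le t\le d^\beta}\Big\|\langle\langle\rho_A(t)\rangle\rangle-\frac{\mathbb 1}{d_A}\Big\|_1\ge d^{\beta-2-o(1)},\qquad\max_{1\le t\le d^\beta}\langle\langle\gamma(t)\rangle\rangle\ge\frac{d_A+d_B}{d+1}+d^{2\beta-4-o(1)}.$$

*The ensembles of Proposition 4 attain the first exponent for all such $\beta$ at once.*

*Proof.* Write $Y(t)=\langle\chi(t)\rangle$. Suppose that $Y\le d^\alpha$ on $[1,d^\beta]$ along a subsequence, with $0\le\alpha<\beta$. That subsequence is $\alpha$-relaxed and has $\langle R(d^\alpha,d^\beta)\rangle\le1$, contradicting Theorem 1. So $\max Y\ge d^{\beta-o(1)}$. The claims about $\rho_A$ follow from (1).

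For the purity, fix $0<\beta'<\beta$ and choose $t\in[1,d^{\beta'}]$ with $Y(t)\ge d^{\beta'-o(1)}$. Replace $t$ by $2t$ as long as $Y(2t)>Y(t)^2/4$. Since $Y\le d^2$, this stops after a bounded number of steps, with $t\le d^\beta$. Minkowski's inequality and $\langle\chi^2\rangle\ge\langle\chi\rangle^2$ then give

$$\langle\xi(t)\rangle\ge\big(Y(t)-\sqrt{Y(2t)}\big)^2-4Y(t)\ge\tfrac14Y(t)^2-4Y(t).$$

Insert this into (2) and let $\beta'\to\beta$. ∎

### 5.3 Comparison to the GUE and Poissonian Ensembles

Independent, identically distributed levels have $\langle\chi(t)\rangle\ge d$ at all times. Their slope in the sense of Theorem 2 is therefore at least $d$.

For a GUE of spectral width $W$, the usual large-$d$ approximation [3] gives an envelope of order $d^2(Wt)^{-3}+Wt$ before the plateau. In this approximation, which our proofs do not use, the best width gives a slope of order $\sqrt d$. The optimum is only $\frac13\log\log d$.

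### 5.4 Conclusions and Outlook

The return of information found in [1] for the GUE can be greatly reduced by changing the spectrum, but no spectrum eliminates it. The only properties used in the lower bounds are that there are $d$ levels and that each has unit weight.

Several questions remain. Our constants are asymptotic, and the optimal Hamiltonians are not required to be local. Theorem 2 is attained with a random shift and a random dilation, and we do not know whether a single spectrum attains it. We have also not shown that the purity exponent in the corollary is sharp.

## A Level Sets of Band-Limited Functions

### A.1 Proof of Lemma 1

Tile $X$ by unit intervals. It suffices to prove the inequality on each tile $I$ that meets $\Omega_\lambda$.

Let $p$ be the Taylor polynomial of $g$ of degree $m=\lceil L\rceil$ at the midpoint of $I$. Bernstein's inequality gives $|g-p|\le d/(m+1)!\le1$ on $I$. Put

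$$Z=\{x\in I:|p(x)|>\lambda/4\}\supset I\cap\Omega_\lambda .$$

We have $\max_I|p|>\lambda/2$. Markov's polynomial inequality, $\max_I|p'|\le2m^2\max_I|p|$, then gives $|Z|\ge1/(4m^2)$. Write

$$\int_Z\Big(q(G)-\frac1{12}\Big)=\int_Z\frac{(Q(G))'}p+\int_ZQ'(G)\,\frac{p-G'}p .$$

The set $Z$ splits into at most $3m$ intervals on which $p$ is monotone and has constant sign. Integration by parts bounds the first integral in absolute value by

$$Cm/\lambda\le Cm^3|Z|/\lambda\le C|Z|/L.$$

Since $|Q'|\le\frac14$, the second is bounded by

$$\frac1\lambda\int_Z(1+|g-G'|)\le\frac{|Z|}\lambda+\frac{|Z|}L+\frac L{\lambda^2}\int_I(g-G')^2 .$$

As $q\ge0$ on the rest of $I$, the lemma follows. ∎

### A.2 Proof of Lemma 2

Write $z=x+iy$. Parts (a) and (b) use two standard facts.

- Let a real rational function $\zeta$ map the upper half-plane into itself, with $\zeta(z)\sim z$ at infinity. Then $|\operatorname{Im}\zeta(z)|\ge|y|$, by its partial fraction expansion.
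- Let a plane domain have an interval in its complement. A subharmonic function on it that is bounded above, and has upper limit at most $0$ at every finite boundary point, is at most $0$. This is the extended maximum principle [16].

Components of $\Omega_\lambda$ that touch are merged below, which changes no measure.

**(a)** Write $\Omega_\lambda=\bigcup_n(a_n,b_n)$ and $|\Omega_\lambda|=2s$. Put

$$r(z)=\prod_n\frac{z-b_n}{z-a_n},\qquad\zeta=s\,\frac{1+r}{1-r}.$$

For $y>0$, the argument of $r(z)$ is the angle that $\Omega_\lambda$ subtends at $z$. It lies in $(0,\pi)$, so $\zeta$ preserves the upper half-plane. Also $\zeta\sim z$ and $\zeta^{-1}((-s,s))=\Omega_\lambda$.

The function $v(\zeta)=\operatorname{Re}\sqrt{s^2-\zeta^2}$ is harmonic off the real rays $|\zeta|\ge s$, and $v(\zeta)\ge|\operatorname{Im}\zeta|$. Hence $\log|g/\lambda|-v\circ\zeta$ is subharmonic and bounded above on $(\mathbb C\setminus\mathbb R)\cup\Omega_\lambda$. On the boundary $|g|\le\lambda$, so the maximum principle applies. At a real point where $|g|=M$, it gives $\log(M/\lambda)\le s$.

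**(b)** Write

$$\Omega_\lambda\cup[x_0,\infty)=(a_0,\infty)\cup\bigcup_{n=1}^k(a_n,b_n),$$

with the intervals numbered from right to left. Put

$$\zeta(z)=(z-a_0)\prod_{n=1}^k\frac{z-a_n}{z-b_n}.$$

For $y>0$, its argument is the angle subtended by the complement of this set. So $\zeta$ preserves the upper half-plane and is positive exactly on the set. Also $\zeta\sim z$.

On the upper half-plane define $v(\zeta)=\operatorname{Im}\int_0^\zeta\sqrt{1-2a/s}\,ds$, and extend it evenly across $\mathbb R$. It equals $0$ on $(-\infty,0]$ and $v_a$ on $[0,\infty)$. Its normal derivative vanishes on $(0,2a)$, so it is harmonic across that interval. The difference $v-|\operatorname{Im}\zeta|$ is bounded and harmonic in each half-plane, with nonnegative boundary values. Thus $v\ge|\operatorname{Im}\zeta|$.

Apply the maximum principle to $\log|g/\lambda|-v\circ\zeta$ on $(\mathbb C\setminus\mathbb R)\cup\zeta^{-1}((0,2a))$. At each boundary point, either $|g|\le\lambda$ or $v\circ\zeta=\pi a\ge\log(M/\lambda)$. We obtain $\log(|g(x_0)|/\lambda)\le v_a(\zeta(x_0))$.

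Finally let $\ell_n=|\Omega_\lambda\cap(a_n,x_0)|$. Then $\ell_0=x_0-a_0$, and

$$\frac{x_0-a_n}{x_0-b_n}=1+\frac{b_n-a_n}{x_0-b_n}\le\frac{\ell_n}{\ell_{n-1}}.$$

The product telescopes, so $\zeta(x_0)\le\ell_k=|\Omega_\lambda\cap(-\infty,x_0)|$.

**(c)** Translate so that $|g(0)|=M$. The Poisson inequality for $e^{iz}g(z)$, which is bounded in the upper half-plane, gives

$$\frac1\pi\int\frac{\log(M/|g(x)|)}{x^2+y^2}\,dx\le1+\frac1y\log\frac M{|g(iy)|}.$$

Since $g'(0)=0$, letting $y\downarrow0$ yields

$$\int\frac{\log(M/|g(x)|)}{x^2}\,dx\le\pi.\tag{13}$$

The left side equals $\int_0^M\frac{ds}s\int_{\mathbb R\setminus\Omega_s}x^{-2}dx$. For given $|\Omega_s|$, the inner integral is smallest when $\Omega_s$ is an interval centred at $0$. It is therefore at least $4/|\Omega_s|$. ∎

## B Construction of the Densities

### B.1 Proof of Lemma 4

We replace the Riesz measure of a subharmonic function by unit masses, a standard device in Beurling–Malliavin theory [17]. On the closed upper half-plane let

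$$\Theta(z)=\int_c^z\sqrt{\frac{s^2-b^2}{s^2-c^2}}\;ds=z+O(1).$$

On $\mathbb R$, its imaginary part is $u$ and its real part is nondecreasing. Put

$$U(x+iy)=L\operatorname{Im}\Theta\Big(\frac{x+i|y|}L\Big),\qquad\varphi(x)=\frac L{2\pi}\operatorname{Re}\Theta\Big(\frac xL\Big).$$

Then $U=|y|+O(L)$, and the distributional Laplacian of $U/2$ is the measure $2\pi\,d\varphi$ on $\mathbb R$. The bound $|\Theta'(z)|^2\le1+c/\operatorname{Im}z$ gives

$$U(x+i)=Lu(x/L)+O(\sqrt L).\tag{14}$$

Let $\omega=\lfloor\varphi\rfloor-\varphi$. For nonreal $z$, define

$$k_z(s)=\log\frac{|z-s|}{|i-s|},\qquad U_1(z)=-\int\omega(s)\,k_z'(s)\,ds .$$

The function $k_z$ tends to $0$ at $\pm\infty$. Unless it vanishes identically, it has at most two critical points. Its total variation is therefore at most $4\sup|k_z|$, and

$$|U_1(z)|\le4\log(2+|z|)+4\log^+(1/|y|).\tag{15}$$

Integration by parts shows that $\Delta U_1=2\pi\,d\omega$. So $U/2+U_1$ has Riesz measure $d\lfloor\varphi\rfloor$, a locally finite sum of unit masses. It therefore equals $\log|F|$ for an entire function $F$. By (15) and the sub-mean value inequality on unit discs, $F$ has exponential type at most $\frac12$.

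Set

$$f(z)=F(z)\operatorname{sinc}^5(\varepsilon z/10),\qquad g_0(x)=|f(x+i)|^2>0.$$

For $\frac12\le y\le\frac32$, the modulus of $\operatorname{sinc}(\varepsilon z/10)$ is comparable to $(2+|z|)^{-1}$. By (14) and (15),

$$\log g_0(x)=Lu(x/L)+O(\sqrt L)\quad(|x|\le cL),\qquad g_0(x)\le\frac{e^{O(\sqrt L)}}{(1+|x|)^2}\quad(|x|>cL).$$

In particular $\int g_0=d^{u(0)+o(1)}$. Put $g=d\,g_0/\int g_0$. This extends to an entire function of type at most $1+\varepsilon$, so the Paley–Wiener theorem gives (10).

For $|x|\le cL$, the function $\log|f|$ is harmonic and $O(L)$ on the disc of radius $\frac12$ about $x+i$. The gradient estimate for harmonic functions gives $|g'|\le CLg$. ∎

### B.2 Proof of Lemma 5

We use Ingham's product construction [18] and keep track of its constant. Let

$$m=\lceil L\log L\rceil,\qquad\sigma=\sum_{j\le m}\frac1j,\qquad w=\frac{2\sigma}{\pi(1-\varepsilon)},\qquad P(x)=\prod_{j\le m}\operatorname{sinc}^2\frac x{2\sigma j}.$$

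Then $\sigma\sim\log L$, the function $P$ has type $1$, and $P\to1$ pointwise as $d\to\infty$. We claim that

$$P(x)\le C\,e^{-\min(|x|/w,\;L)}.\tag{16}$$

Put $X=|x|/(2\sigma)$ and $\psi(s)=-\log\operatorname{sinc}^2(1/s)\ge0$. Then $-\log P=\sum_{j\le m}\psi(j/X)$. The derivation of (13) is an equality for $\operatorname{sinc}$, because $e^{iz}\operatorname{sinc}z$ is an outer function. This gives $\int_0^\infty\psi=\pi$. Choose $B>1$ with

$$\int_{1/B}^B\min(\psi,B)>\pi(1-\varepsilon).$$

The integrand is continuous, so its Riemann sums converge. Hence there is an $X_0$, depending only on $\varepsilon$, such that

$$-\log P\ge\pi(1-\varepsilon)X=|x|/w\qquad\text{for }X_0\le X\le m/B.$$

For $X>m/B$, each factor with $j\le m/(eB)$ is at most $e^{-2}$, so $P\le e^{-L}$. For $X<X_0$, use $P\le1$. This proves (16).

Let $k$ be the probability density proportional to $P(x)\operatorname{sinc}^2(\varepsilon x/2)$. Put

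$$g_0(x)=\frac d{2w}e^{-|x|/w},\qquad g=g_0*k .$$

Then (10) holds, and $|g'|\le g/w$ because $|g_0'|=g_0/w$ almost everywhere. For $|x|\le wL$,

$$\int k(s)\,e^{-|s|/w}ds\le\frac{g(x)}{g_0(x)}\le\int k(s)\,e^{\min(|s|/w,\;L)}ds .$$

Both bounds tend to $1$, by (16) and dominated convergence. Finally, the mass of $g_0(\cdot-s)$ outside $[-wL,wL]$ is at most $e^{\min(|s|/w,L)}$. So the right-hand integral also bounds the mass of $g$ outside that interval. ∎
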